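# Convergence Conditions and Exact Local Rates for PSO With Controllable Random Exploration Velocity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen and Li showed that particle swarm optimization with controllable random exploration velocity (PSO-CREV) converges to the optimum if its stored best positions do. This paper analyzes the stored positions themselves. The swarm is finite and connected, the exploration velocity is uniform on a box around zero, and the fitness function has bounded sublevel sets. First, let the gain $\varepsilon(n)$ be any vanishing, nonsummable positive sequence. On a Morse function with a unique global minimizer, the whole swarm converges to that point almost surely from every initial state if and only if there is no other local minimizer. Second, take a regular gain, such as $a/(n+1)^b$ with $0<b\le1$, and the fully connected neighborhood. On a Morse function with finitely many wells, the swarm converges almost surely to one local minimizer after almost every small change of the well depths. Third, for regular gains and conditionally on convergence to a nondegenerate minimizer at which no particle starts, the rescaled visited points converge to independent Poisson processes. This gives the limit law of the error and a law of the iterated logarithm. For the gain above, $M$ particles in dimension $D$ fluctuate at scale $n^{-b}$, while the best position has error of exact order $M^{-1/D}n^{-b-1/D}$ in probability.**

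***Index Terms*—Almost sure convergence, convergence rate, law of the iterated logarithm, particle swarm optimization, Poisson limit.**

## I. Introduction

Particle swarm optimization (PSO) [2] minimizes a fitness function $F:\mathbb R^D\to\mathbb R$ with $M$ interacting particles. Particle $i$ has a position $X_i(n)$, a velocity $v_i(n)$, and two memories. Its personal best $P_i^r(n)$ is the best point it has visited. Its neighborhood best $P_i^g(n)$ is the best personal best in its neighborhood $\Pi_i$.

Chen and Li [1] introduced the variant PSO-CREV, which has a vanishing gain $\varepsilon(n)$ and a random exploration velocity $\xi_i(n)$. In vector form, it reads

$$
\begin{aligned}
v_i(n+1)&=\varepsilon(n)\big[v_i(n)+\Phi_i(n)(Q_i(n)-X_i(n))+\xi_i(n)\big]\\
X_i(n+1)&=\alpha X_i(n)+(1-\alpha)Q_i(n)+v_i(n+1)\\
Q_i(n)&=(I-W_i(n))P_i^r(n)+W_i(n)P_i^g(n).
\end{aligned}\tag{1}
$$

The matrices $\Phi_i$ and $W_i$ are diagonal, with entries $\phi_{id}=c_1r_{1id}+c_2r_{2id}$ and $c_2r_{2id}/\phi_{id}$, respectively. The numbers $r_{1id}(n)$ and $r_{2id}(n)$ are uniform on $[0,1]$.

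Theorem 1 of [1] assumes that the memories stay bounded. Its conclusion is convergence to a region that depends on them. Convergence to the global minimizer $P^*$ is obtained by assuming further that the memories converge to $P^*$, and no rate is given. Chen and Li leave open whether $P^*$ is reached with probability one and whether the boundedness assumption can be replaced by a condition on $F$.

This paper makes no assumption on the behavior of the memories. Under the conditions of Section III-A, it proves three results.

1) Theorem 1 characterizes the Morse functions with a unique global minimizer on which the swarm always finds it. It also proves convergence for convex functions with a unique minimizer, smooth or not. The gain need not be monotone.
2) Theorem 2 shows that the limiting region is a single local minimizer for generic Morse functions with finitely many wells. It requires a regular gain and the fully connected neighborhood.
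3) Theorem 3 gives the exact asymptotics of all positions and personal bests, for regular gains, when the limit is a regular minimizer. This class includes nondegenerate minimizers and some nonsmooth ones.

Section II reviews earlier work. Section III derives the basic estimates. Sections IV and V treat convergence and rates, and Section VI concludes.

## II. Preliminary Studies

Earlier analyses can be divided according to how they treat the memories.

The first group fixes the memories or imposes conditions on them. Clerc and Kennedy [3] studied a reduced system with fixed attractors. Cleghorn and Engelbrecht [4] allowed random attractors with convergent moments. Bruned *et al.* [5] obtained limit theorems for particle positions under hypotheses on the memories. The closest successor of [1] is the work of Yuan and Yin [6], who derived an ordinary differential equation and a diffusion limit for a small constant gain. They model the memories as continuous functions of the state and a noise, subject to averaging conditions.

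The second group passes to a limiting model. Huang *et al.* [7] proved convergence results for a mean-field PSO with regularized memory. Borghi *et al.* [8] treated a discrete-time regularized model without memory. Bianchi *et al.* [9] retained the exact memories and identified the small-step limit points as solutions of a stochastic differential equation.

The third group treats a finite swarm with exact memories. Local convergence or hitting-time results for modified algorithms were given by van den Bergh and Engelbrecht [10], Lehre and Witt [11], and Bonyadi and Michalewicz [12]. Schmitt and Wanka [13] proved that classical PSO finds local optima in one dimension, and that a variant with forced moves does so in higher dimensions. Near an optimum, that variant behaves like blind search [14]. Tong *et al.* [15] obtained almost sure global optimization by adding persistent noise, which keeps the particles moving.

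To our knowledge, none of these works gives a limit law or an exact almost sure rate for the true memories of a finite interacting swarm. Theorem 3 provides both.

Several ideas below are borrowed. Treating the best particle as a local random search follows [10] and [16]. Escape of random search from saddles is studied in [17] and [18], and measuring error by sublevel volume follows Glasmachers [17]. For independent samples, the extreme-value law [19] and the iterated logarithm law for minima [20] are classical. Deriving Poisson limits from conditional probabilities goes back to Freedman [21]. The work needed here is to control a leader that may change at every step, and to show that all other memories catch up with it.

## III. Estimates Based on the Reduced System

### A. Assumptions and Motivation

The following assumptions hold throughout.

1) $F$ is continuous and has bounded sublevel sets.
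2) $0<\alpha<1$ and $c_1,c_2>0$. Each $\xi_i(n)$ is uniform on a fixed compact box $\Xi$ whose interior contains $0$. All the variables $r$ and $\xi$ are independent.
3) $\varepsilon(n)>0$, $\varepsilon(n)\to0$, and $\sum_n\varepsilon(n)=\infty$.
4) $i\in\Pi_i$, and the graph with edges $j\to i$ for $j\in\Pi_i$ is strongly connected.

The initial state is deterministic, with $P_i^r(0)=X_i(0)$. A personal best is replaced only on strict improvement. Ties between particles go to the smallest index.

The *leader* $\ell(n)$ is the particle with the best personal best. Put
$$G(n)=P^r_{\ell(n)}(n),\qquad F_\infty=\lim_{n\to\infty} F(G(n)).$$
The swarm *converges to $z$* if $X_i(n),P_i^r(n),P_i^g(n)\to z$ and $v_i(n)\to0$ for every $i$.

The maximum norm is $|\cdot|$, its closed balls are the cubes $B(z,\rho)$, and the Euclidean norm is $\|\cdot\|$. Fix $s,\sigma>0$ with $B(0,2s)\subset\Xi\subset B(0,\sigma)$. Fix $\beta\in(\alpha,1)$ and put $\bar c=c_1+c_2$. The $\sigma$-algebra $\mathcal F_n$ is generated by the draws made before time $n$. Constants $C$ are deterministic and may change from line to line. Standard probability results are used as in [22].

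The gain is called *regular* if $n(1-\varepsilon(n+1)/\varepsilon(n))\to b$ for some $b\in[0,1]$. This covers the gains $a/(n+1)^b$ used in [1]. Summing logarithms shows that a regular gain satisfies $\varepsilon(n)=n^{-b+o(1)}$ and

$$\varepsilon(k)/\varepsilon(n)=(k/n)^{-b}+o(1)\tag{2}$$

uniformly for $k/n$ in compact subsets of $(0,\infty)$. In particular, $\varepsilon(N)/3\le\varepsilon(n)\le2\varepsilon(N)$ for $N\le n\le2N$ and large $N$.

The analysis starts from the fact that the leader's two memories coincide. With $\ell=\ell(n)$, the leader therefore obeys the reduced system

$$X_\ell(n+1)-G(n)=(\alpha I-\varepsilon(n)\Phi_\ell(n))(X_\ell(n)-G(n))+\varepsilon(n)(v_\ell(n)+\xi_\ell(n)).\tag{3}$$

A new leader always starts at $G(n)$, so a change of leader only removes the first term.

### B. Motion of the Particles

*Lemma 1:* There is $n_0$ such that, for all $z$ and $n\ge n_0$, the quantity $\Delta_i(n)=|X_i(n)-z|+|v_i(n)|$ satisfies

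$$\Delta_i(n+1)\le\beta\Delta_i(n)+|Q_i(n)-z|+2\varepsilon(n)|\xi_i(n)|.\tag{4}$$

All positions and memories are bounded by a constant, and $|v_i(n+1)|\le C\varepsilon(n)$.

*Proof:* Choose $n_0$ so that $2\bar c\varepsilon\le\alpha$, $\alpha+\bar c\varepsilon\le\beta$, and $2\varepsilon\le\beta$ from $n_0$ on. With indices omitted, (1) gives
$$
\begin{aligned}
|X(n+1)-z|&\le\alpha|X-z|+(1-\alpha+\bar c\varepsilon)|Q-z|+\varepsilon|v|+\varepsilon|\xi|\\
|v(n+1)|&\le\bar c\varepsilon|X-z|+\bar c\varepsilon|Q-z|+\varepsilon|v|+\varepsilon|\xi|.
\end{aligned}
$$
Adding proves (4). The memories lie in the compact set $\{F\le\max_iF(X_i(0))\}$, and
$$|Q_i-z|\le\max(|P_i^r-z|,|P_i^g-z|).$$
Hence (1) bounds the state up to time $n_0$, and (4) bounds it afterward. The velocity bound then follows from (1). ∎

By (4), $X_i(n)\to z$ whenever both memories of particle $i$ converge to $z$. Also, for $\rho>0$ and $\rho'=(1-\beta)\rho/2$, there is a deterministic $n_1$ such that, for $n\ge n_1$,

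$$\Delta_i(n)\le\rho\ \text{ and }\ P_i^r(n),P_i^g(n)\in B(z,\rho')\quad\Longrightarrow\quad\Delta_i(n+1)\le\rho.\tag{5}$$

The next lemma says that the leader samples any prescribed direction sufficiently often.

*Lemma 2:* Let $u:\mathbb R^D\to B(0,s)$ be a Borel map, $O$ a Borel set, and $\delta>0$. Define
$$S=\{n:\ |X_{\ell(n)}(n+1)-G(n)-\varepsilon(n)u(G(n))|\le\delta\varepsilon(n)\}.$$
The following hold almost surely.

a) $\sum_{n\in S}\varepsilon(n)=\infty$.

b) If $G(n)\in O$ infinitely often, then $G(n)\in O$ for infinitely many $n\in S$.

c) Suppose the gain is regular. Let $\psi_n\ge0$ be eventually nonincreasing, and let $K,\kappa>0$. If every large $n\in S$ satisfies $\psi_n\le K\varepsilon(n)$ or $\psi_{n+1}\le\psi_n-\kappa\varepsilon(n)$, then $\psi_n\le3K\varepsilon(n)$ for all large $n$.

*Proof:* Put $Y(n)=|X_{\ell(n)}(n)-G(n)|$ and $\hat\xi(n)=\xi_{\ell(n)}(n)$. The variable $\hat\xi(n)$ is uniform on $\Xi$ and independent of $\mathcal F_n$. If the pair $(\ell,G)$ changes at time $n+1$, the leader at that time has just updated its personal best, so $Y(n+1)=0$. Together with (3), this gives
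$$Y(n+1)\le\alpha Y(n)+\varepsilon(n)\big(|v_{\ell(n)}(n)|+|\hat\xi(n)|\big),\qquad n\ge n_0.$$

Call $n$ *good* if $\beta^{-k}\varepsilon(k)\le\beta^{-n}\varepsilon(n)$ for all $k\le n$. If $n$ is the last good time not after $k$, then $\varepsilon(k)\le\beta^{k-n}\varepsilon(n)$. Thus
$$\sum_{n\text{ good}}\varepsilon(n)\ge(1-\beta)\sum_k\varepsilon(k)=\infty.$$
Let $\gamma=\alpha/\beta<1$. Since the velocities tend to zero uniformly, along good times
$$\frac{Y(n)}{\varepsilon(n)}\le\frac1\alpha\sum_{k=n_0}^{n-1}\gamma^{n-k}|\hat\xi(k)|+o(1).$$
Choose $m$ and $0<\eta\le s$ with $(\eta+\sigma\gamma^m)/(1-\gamma)\le\delta/3$. Let
$$E_n=\{|\hat\xi(k)|\le\eta\text{ for }n-m\le k<n,\ \ |\hat\xi(n)-u(G(n))|\le\eta\}.$$
By (3), every large good $n$ at which $E_n$ occurs belongs to $S$. Moreover, $E_n\in\mathcal F_{n+1}$ and
$$\Pr(E_n\mid\mathcal F_{n-m})=p:=\big((2\eta)^D/\operatorname{vol}\Xi\big)^{m+1}.$$
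The events $E_n$ are therefore independent within each residue class modulo $m+1$. In some class, the sum of $\varepsilon(n)$ over good times diverges. A series of independent, uniformly bounded, nonnegative terms diverges almost surely when the series of their means does. This proves a).

Statement b) follows from a) if $G(n)$ eventually stays in $O$. Otherwise $G(n)$ enters $O$ infinitely often, and $Y(n)=0$ at each entrance. At a large entrance time, $|\hat\xi(n)-u(G(n))|\le\eta$ implies $n\in S$. This event has a constant positive probability given $\mathcal F_n$, so the conditional Borel–Cantelli lemma proves b).

For a regular gain, every large $n$ is good. By the strong law of large numbers, $S\cap(N,2N]$ has at least $pN/2$ elements for all large $N$. By a), there are infinitely many $N$ with $\psi_N\le K\varepsilon(N)$. If a large such $N$ were followed by no other in $(N,2N]$, then
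$$\psi_{2N+1}\le(K-\kappa pN/6)\varepsilon(N)<0.$$
So consecutive such times eventually have ratio at most two. Monotonicity of $\psi_n$ and (2) give c). ∎

*Lemma 3:* Almost surely, the following hold for every $z$.

a) If $P_i^g(n)\to z$, then $F(P_i^r(n))\to F(z)$.

b) Suppose $F_\infty=F(z)$ and all personal bests eventually lie in a compact set on which $z$ is the only minimizer of $F$. Then the swarm converges to $z$.

*Proof:* For each $m$ and rational $\eta>0$, there are almost surely infinitely many blocks $[n,n+m)$ in which all diagonal entries of $W_i$ exceed $1-\eta$. In such a block, $|Q_i-z|\le|P_i^g-z|+C\eta$. If $P_i^g\to z$, then (4) gives
$$\Delta_i(n+m)\le C\beta^m+C\eta+o(1).$$
Hence $\liminf|X_i(n)-z|=0$. Since $F(P_i^g)\le F(P_i^r)\le F(X_i)$ and the middle term is monotone, a) follows.

For b), some $j$ has $F(P_j^r)\to F(z)$. Whenever $j\in\Pi_i$, it follows that $F(P_i^g)\to F(z)$, and so $P_i^g\to z$ by compactness. By a), $F(P_i^r)\to F(z)$. Strong connectivity extends this to every particle. Thus all memories converge to $z$, and Lemma 1 completes the proof. ∎

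### C. Descent Directions

A *Morse function* is a $C^2$ function whose Hessian is nonsingular at every critical point. For locally Lipschitz $F$, a point $z$ is *Clarke critical* [23] if
$$\limsup_{x\to z,\ t\downarrow0}\frac{F(x+tw)-F(x)}t\ge0\quad\text{for every }w.$$

*Definition 1:* A point $z$ is a *regular minimizer* if there are a cube $U$ centered at $z$, a number $\mu>0$, and an $L$-Lipschitz function $f$ on $U$ with the following properties. First, $f(z)=0$. Second, $f(x)<f(y)$ if and only if $F(x)<F(y)$. Third,
$$f(z+t(x-z))\le f(x)-\mu(1-t)|x-z|,\qquad x\in U,\ 0\le t\le1.$$

In particular, $\mu|x-z|\le f(x)\le L|x-z|$.

A $C^2$ minimizer with positive definite Hessian is regular. Indeed, near $z$ the function $f=(F-F(z))^{1/2}$ has a bounded gradient and a radial derivative bounded away from zero. Any strictly increasing function of a norm of $x-z$ also has a regular minimizer at $z$.

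*Lemma 4:* In cases a) and b), there are an open neighborhood $O$ of $z$, a Borel map $u:O\to B(0,s)$, and $\delta>0$ such that the stated inequality holds for $x\in O$, $0<t\le\delta$, and $|w-u(x)|\le\delta$.

a) If $F$ is locally Lipschitz and $z$ is not Clarke critical, then
$$F(x+tw)\le F(x)-\delta t.$$

b) If $F$ is Morse and $z$ is a critical point but not a local minimizer, then
$$F(x+tw)\le F(x)-\delta t\big(|F(x)-F(z)|^{1/2}+t\big).$$

c) Let $z$ be a regular minimizer and $0<\theta\le s$. Put $u(x)=-\theta(x-z)/|x-z|$, $u(z)=0$, and $\delta=\theta\mu/(2L)$. If $t>0$, $|w-u(x)|\le\delta$, and $x,x+tw\in U$, then
$$f(x)\le L\theta t\quad\text{or}\quad f(x+tw)\le f(x)-\mu\theta t/2.$$

*Proof:* For a), choose a constant $u\in B(0,s)$ for which the upper limit above is negative. The Lipschitz property extends the decrease to nearby directions $w$.

For b), let $e$ be a unit eigenvector of $\nabla^2F(z)$ with eigenvalue $-\lambda<0$. Choose $e(x)\in\{e,-e\}$ measurably so that $e(x)\cdot\nabla F(x)\le0$. Put
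$$u_0(x)=e(x)-2\theta\,\nabla F(x)/\|\nabla F(x)\|,$$
omitting the last term at $z$. If $\|w-u_0(x)\|\le\theta$, then $w\cdot\nabla F(x)\le-\theta\|\nabla F(x)\|$ and $\|w-e(x)\|\le3\theta$. For small $\theta$ and $t$, and $x$ near $z$, Taylor's formula gives
$$F(x+tw)\le F(x)-\theta t\|\nabla F(x)\|-\lambda t^2/4.$$
Nondegeneracy gives $|F(x)-F(z)|^{1/2}\le C\|\nabla F(x)\|$ near $z$. Take $u=su_0/2$ and $\delta$ small.

For c), if $|x-z|\le\theta t$, then $f(x)\le L\theta t$. Otherwise Definition 1 gives $f(x+tu(x))\le f(x)-\mu\theta t$. Replacing $u(x)$ by $w$ costs at most $L\delta t=\mu\theta t/2$. ∎

## IV. Convergence of PSO-CREV

### A. Statement of the Results

*Theorem 1:* Let Assumptions 1)–4) hold.

a) If $F$ is locally Lipschitz, then almost surely $G(n)$ has a Clarke critical accumulation point. If $F$ is Morse, then almost surely $G(n)$ has an accumulation point that is a local minimizer.

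b) If $F$ has a unique global minimizer $P^*$, the swarm converges to $P^*$ almost surely on the event $\{F_\infty=F(P^*)\}$. In particular, it does so with probability one if $F$ is locally Lipschitz and has no other Clarke critical point, as when $F$ is convex.

c) If $F$ is Morse, each local minimizer is the limit of the swarm with positive probability for a nonempty open set of initial states.

d) If $F$ is Morse with a unique global minimizer $P^*$, the swarm converges to $P^*$ with probability one from every initial state if and only if $F$ has no other local minimizer.

The multimodal case has a further difficulty. The level set through a nonglobal minimizer also contains the boundaries of deeper sublevel regions. A personal best might approach such a boundary without ever crossing it. The next theorem excludes this for almost all well depths.

Let $F$ be Morse with finitely many local minimizers $x_1,\dots,x_q$. Choose disjoint cubes $U_k'$ centered at $x_k$, in which $x_k$ is the only critical point and the only minimizer. Choose smaller concentric cubes $U_k$, and $C^2$ functions $\chi_k$ equal to $1$ on $U_k$ and to $0$ outside $U_k'$. Define
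$$F_\tau=F+\sum_{k=1}^q\tau_k\chi_k,\qquad\tau\in[-\tau_0,\tau_0]^q.$$
On the closure of $U_k'\setminus U_k$, both $\|\nabla F\|$ and $F-F(x_k)$ are bounded away from zero. Fix $\tau_0>0$ so small that the same holds for $\|\nabla F_\tau\|$ and $F_\tau-F_\tau(x_k)$. Then $F_\tau$ has the same critical points as $F$, with the same Hessians.

*Theorem 2:* In this setting, let Assumptions 1)–4) hold, let the gain be regular, and let $\Pi_i=\{1,\dots,M\}$ for all $i$. Fix any initial state. For Lebesgue almost every $\tau$, the swarm run on $F_\tau$ converges almost surely to one of $x_1,\dots,x_q$.

### B. Proof of Theorem 1

**(1) Accumulation points.** Call a triple $(O,u,\delta)$ from Lemma 4a) or 4b) a *chart*. Fix countably many charts of type a) that cover the noncritical points. In the Morse case, add a chart of type b) for each of the countably many critical points that are not local minimizers.

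A finite list of charts defines one pair $(u,\delta)$. At $x$, use the first chart containing $x$, and put $u=0$ outside all of them. Take the smallest $\delta$. There are countably many lists, so almost surely Lemma 2a) holds for all these pairs.

Fix such a realization. The accumulation points of $G(n)$ form a compact set on which $F=F_\infty$. Suppose this set contains no point of the asserted kind. Cover it by finitely many charts, using type b) only for critical points that belong to it. Then $G(n)$ eventually lies in the union of these charts.

Put $\psi_n=(F(G(n))-F_\infty)^{1/2}$. For large $n$, $\psi_n+\varepsilon(n)\le1$. Either type of chart therefore gives, for large $n\in S$,
$$\psi_{n+1}^2\le\psi_n^2-\delta\varepsilon(n)(\psi_n+\varepsilon(n)).$$
Thus $\psi_n>0$. Dividing by $\psi_n+\psi_{n+1}\le2\psi_n$ yields

$$\psi_{n+1}\le\psi_n-\delta\varepsilon(n)/2.\tag{6}$$

Since $\psi_n$ is nonincreasing and nonnegative, this contradicts Lemma 2a). Part a) follows.

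**(2) Convergence to the global minimizer.** Apply Lemma 3b) to the set $\{F\le\max_iF(X_i(0))\}$. Together with part a), this proves b).

**(3) Trapping.** For a point $z$, let $R(n)$ be the largest of $|X_i(k)-z|$ and $|v_i(k)|$ over all $i$ and $k\le n$. The memories are earlier positions, so (1) gives

$$R(n+1)\le\big(1+(1+2\bar c)\varepsilon(n)\big)R(n)+\varepsilon(n)\max_i|\xi_i(n)|.\tag{7}$$

Let $z$ be a local minimizer of a Morse function. Choose $U=B(z,\rho)$ in which $z$ is the only critical point and the only minimizer. Choose $\nu>F(z)$ such that $U\cap\{F<\nu\}\subset B(z,\rho')$. Consider the conditions
$$\Delta_i(n)\le\rho,\qquad P_i^r(n)\in U\cap\{F<\nu\}\quad\text{for all }i.$$
By (5), if they hold at time $n_1$, they hold forever. By (7), they hold at $n_1$ when $R(0)$ and all exploration velocities before $n_1$ are sufficiently small. The condition on the exploration velocities has positive probability. On this event, part a) gives $F_\infty=F(z)$, and Lemma 3b) gives convergence to $z$. This proves c).

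**(4) Completion of the proof.** Parts a) and b) prove sufficiency in d), and part c) proves necessity. ∎

### C. Proof of Theorem 2

For almost every $\tau$, each value $F_\tau(x_k)$ differs from the values at all other critical points. Consider only such $\tau$. By Theorem 1a), almost surely $F_\infty=F_\tau(x_k)$ for some $k$. Fix $k$ and work on this event.

**(1) Convergence of the best position.** The set $\{F_\tau=F_\tau(x_k)\}\setminus\{x_k\}$ is compact, lies outside $U_k'$, and contains no critical point. Cover it by finitely many charts of type a) lying outside $U_k'$, and call their union $O$. Combine these charts with the map of Lemma 4c) near $x_k$, where $f=(F_\tau-F_\tau(x_k))^{1/2}$. This defines one deterministic pair $(u,\delta)$.

For large $n$, either $G(n)\in O$ or $G(n)$ is close to $x_k$. By (6) and Lemma 4c), the sequence $\psi_n=(F_\tau(G(n))-F_\infty)^{1/2}$ satisfies the hypothesis of Lemma 2c). Hence $\psi_n=O(\varepsilon(n))$. A large $n\in S$ with $G(n)\in O$ would now give
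$$\psi_{n+1}^2\le O(\varepsilon(n)^2)-\delta\varepsilon(n)<0.$$
By Lemma 2b), $G(n)$ visits $O$ only finitely often. Therefore $G(n)\to x_k$.

**(2) Separation of the particles.** Since $P_i^g=G$, Lemma 3a) gives $F_\tau(P_i^r(n))\to F_\tau(x_k)$ for every $i$. Write $U_k=B(x_k,\rho)$. For large $n$, each personal best lies either outside $U_k'$ or in $B(x_k,\rho')$.

If $P_i^r$ moves from the first set to the second at a large time $n$, then $X_i(n)=P_i^r(n)$ and $\Delta_i(n)\le\rho$, with $z=x_k$. By (5) and induction, the position and the personal best then stay in $U_k$ forever.

Thus each personal best eventually stays in one of the two sets. Let $J$ be the set of particles whose personal bests stay outside $U_k'$. All other particles converge to $x_k$. If the swarm does not converge to $x_k$, then $J\ne\emptyset$ and there is $N$ with the following properties:

- For $n\ge N$ and $i\notin J$, both $X_i(n)$ and $P_i^r(n)$ lie in $U_k$.
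- For $n\ge N$ and $i\in J$, $P_i^r(n)\notin U_k'$ and $\ell(n)\ne i$.
- For $i\in J$, $F_\tau(P_i^r(n))\to F(x_k)+\tau_k$.

Call a run *exceptional* if such $J$ and $N$ exist.

**(3) Counting the exceptional depths.** Fix all random draws and all $\tau_j$ with $j\ne k$. Give each exceptional value of $\tau_k$ a label. It consists of $N$, $J$, and the list of update decisions and leaders up to time $N$. There are countably many labels.

Two values with the same label produce the same trajectory. Up to time $N$, this holds because (1) uses the fitness function only through the listed decisions. Suppose the runs agree at a time $n\ge N$. Their next positions then agree.

- For $i\notin J$, the points being compared lie in $U_k$. There the two fitness functions differ by a constant, so the decisions agree.
- For $i\in J$, both runs reject a new point in $U_k'$. Outside $U_k'$, the two functions coincide, so the decisions again agree.

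Both leaders are selected among the particles outside $J$, so they agree too. This completes the induction.

For $i\in J$, the two runs therefore have the same limit of $F_\tau(P_i^r(n))$. This limit determines $\tau_k$. Each label thus belongs to at most one value, and only countably many values of $\tau_k$ are exceptional.

**(4) Completion of the proof.** Being exceptional is a jointly measurable condition on $\tau$ and the draws. By Fubini's theorem, it has probability zero for almost every $\tau$. Take the union over $k$. ∎

*Remark 1:* The condition $\sum\varepsilon(n)=\infty$ cannot be dropped from Theorem 1. For a summable gain, (7) gives $\sup_nR(n)\le C(R(0)+1)$, with $C$ independent of $F$ and $z$. A swarm started at rest in a small cube far from $P^*$ never approaches $P^*$.

*Remark 2:* Theorem 2 cannot hold for every Morse function and every initial state. If two particles start at two different global minimizers, their personal bests never change.

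## V. Convergence Rate of PSO-CREV

### A. Statement of the Result

Let $x^*$ be a regular minimizer, with $U,f,\mu,L$ as in Definition 1. Measure the error by
$$V(x)=\operatorname{vol}\{y\in U:F(y)<F(x)\},\qquad x\in U,$$
and put $V=\infty$ outside $U$. Extend each sequence $\xi_i$ to negative times by independent copies, and define the stationary sequences
$$\zeta_i(n)=\sum_{k\ge0}\alpha^k\xi_i(n-1-k).$$
Let $\zeta$ have their common marginal law, which has a density. Put
$$h=\frac{\Pr(-\alpha\zeta\in\Xi)}{\operatorname{vol}\Xi},\qquad T(n)=h\sum_{k<n}\varepsilon(k)^{-D}.$$
Here $h>0$, because $0$ lies in the support of $\zeta$ and in the interior of $\Xi$. For a regular gain, the Stolz–Cesàro theorem gives

$$T(n)\sim\frac{h\,n}{(1+bD)\,\varepsilon(n)^D}.\tag{8}$$

*Theorem 3:* Let Assumptions 1)–4) hold with a regular gain. Let $x^*$ be a regular minimizer with $X_i(0)\ne x^*$ for all $i$. Suppose that the event $\Omega^*$ that the swarm converges to $x^*$ has positive probability.

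a) Almost surely on $\Omega^*$, for every $i$,
$$P_i^r(n)=x^*+o(\varepsilon(n)),\qquad X_i(n)=x^*+\varepsilon(n)\big(\zeta_i(n)+o(1)\big).$$

b) Conditionally on $\Omega^*$, the $M$ point processes
$$\{T(n)^{1/D}(X_i(k)-x^*):\ 0\le k\le n\}$$
and the $M$ vectors $(X_i(n)-x^*)/\varepsilon(n)$ converge jointly in law. The limits are $M$ Poisson processes of unit intensity on $\mathbb R^D$ and $M$ copies of $\zeta$, all independent. Point processes carry the vague topology.

c) Conditionally on $\Omega^*$, the variables $T(n)V(P_i^r(n))$ converge jointly in law to independent exponential variables of mean one. Hence $MT(n)V(G(n))$ also converges to an exponential variable of mean one.

d) Almost surely on $\Omega^*$, for every $i$,
$$\limsup_{n\to\infty}\frac{T(n)V(P_i^r(n))}{\log\log n}=\limsup_{n\to\infty}\frac{MT(n)V(G(n))}{\log\log n}=1.$$

When Theorem 1 gives convergence to $x^*$ with probability one, no conditioning is needed. Under Theorem 2, the events $\Omega^*$ for $x_1,\dots,x_q$ cover almost every run.

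### B. Proof of Theorem 3

Take $x^*=0$. On $\Omega^*$, all positions and memories eventually lie in $U$.

**(1) All memories enter the scale $o(\varepsilon(n))$.** Lemmas 4c) and 2c) give $f(G(n))\le3L\theta\varepsilon(n)$ for large $n$. This holds for every rational $\theta\in(0,s]$, so

$$f(G(n))=o(\varepsilon(n)).\tag{9}$$

Put $f_i(n)=f(P_i^r(n))$. This sequence is eventually nonincreasing, and both memories of particle $i$ have norm at most $f_i(n)/\mu$. Consider the ratio
$$y(n)=\Delta_i(n)/(f_i(n)+\varepsilon(n)).$$
If the personal best is updated at time $n+1$, then $|X_i(n+1)|\le f_i(n+1)/\mu$, so $y(n+1)\le C$ by Lemma 1. Otherwise $f_i(n+1)=f_i(n)$. In that case, (4) and $\varepsilon(n+1)/\varepsilon(n)\to1$ give $y(n+1)\le\frac{1+\beta}2y(n)+C$ for large $n$. Thus, for a deterministic $C_1$, eventually

$$\Delta_i(n)\le C_1(f_i(n)+\varepsilon(n)).\tag{10}$$

Let $K=1+L/(\mu(1-\beta))$ and fix $\theta>0$. We claim that, for all large $N$ and all $j\in\Pi_i$,

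$$f_j(N)\le\theta\varepsilon(N)\quad\Longrightarrow\quad f_i(2N)\le9K\theta\varepsilon(2N).\tag{11}$$

The premise gives $|P_i^g(k)|\le\theta\varepsilon(N)/\mu$ for $k\ge N$. Call a block $[n,n+m)\subset[N,2N)$ *favorable* if, throughout it, $|\xi_i|\le\eta$ and all diagonal entries of $W_i$ exceed $1-\eta$. For such a block, (4) and (10) give
$$
\begin{aligned}
f_i(n+m)&\le L\Delta_i(n+m)\\
&\le LC_1\beta^m(f_i(n)+2\varepsilon(N))+\frac L{1-\beta}\Big[\frac{\eta f_i(n)+\theta\varepsilon(N)}\mu+4\eta\varepsilon(N)\Big]\\
&\le\tfrac12f_i(n)+K\theta\varepsilon(N),
\end{aligned}
$$
provided the deterministic numbers $m$ and $1/\eta$ are large enough.

Disjoint blocks are favorable independently, with a fixed positive probability. So for some $\kappa>0$ and all large $N$, the interval $[N,2N)$ contains at least $\kappa N$ disjoint favorable blocks. Since $f_i$ does not increase between them,
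$$f_i(2N)\le2^{-\kappa N}f_i(N)+2K\theta\varepsilon(N)\le3K\theta\varepsilon(N).$$
This proves (11).

Start from the leader at time $N$, using (9), and apply (11) $M$ times along the graph. For all large $N$,
$$\max_if_i(2^MN)\le(9K)^M\theta\,\varepsilon(2^MN).$$
Since $\theta$ is an arbitrary positive rational, monotonicity and (2) give $f_i(n)=o(\varepsilon(n))$.

It follows that $Q_i(n)=o(\varepsilon(n))$ and, by (10), $\Delta_i(n)=O(\varepsilon(n))$. Equation (1) becomes
$$\frac{X_i(n+1)}{\varepsilon(n+1)}=\alpha\frac{X_i(n)}{\varepsilon(n)}+\xi_i(n)+o(1).$$
Subtracting $\zeta_i(n+1)=\alpha\zeta_i(n)+\xi_i(n)$ proves a).

**(2) Conditional probabilities of small sets.** Let $\mathcal G_k$ be generated by $\mathcal F_k$ and the variables $r$ drawn at time $k$. Write
$$X_i(k+1)=\bar X_i(k)+\varepsilon(k)\xi_i(k),$$
where $\bar X_i(k)$ is $\mathcal G_k$-measurable. Given $\mathcal G_k$, the $M$ new positions are independent. By a), $\bar X_i(k)=\varepsilon(k)(\alpha\zeta_i(k)+o(1))$ on $\Omega^*$.

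For a Borel function $\varphi:\mathbb R^D\to[0,1]$, put $\pi_{ik}(\varphi)=\mathbf E[\varphi(X_i(k+1))\mid\mathcal G_k]$. Then

$$\pi_{ik}(\varphi)=\frac{\int\varphi(x)\,\mathbf 1\{(x-\bar X_i(k))/\varepsilon(k)\in\Xi\}\,dx}{\varepsilon(k)^D\operatorname{vol}\Xi}\le\frac{\int\varphi}{\varepsilon(k)^D\operatorname{vol}\Xi}.\tag{12}$$

By (8) and $\varepsilon(n)=n^{-b+o(1)}$, the following deterministic bounds hold on the whole probability space:

$$\sum_{k<n}\pi_{ik}(\varphi)\le C\,T(n)\!\int\!\varphi,\qquad\max_{k<n}\pi_{ik}(\varphi)\le n^{-1+o(1)}\,T(n)\!\int\!\varphi.\tag{13}$$

We claim that, almost surely on $\Omega^*$, every sequence $\varphi_n$ supported in cubes $B(0,o(\varepsilon(n)))$ satisfies

$$\sum_{k<n}\pi_{ik}(\varphi_n)=(1+o(1))\,T(n)\int\varphi_n.\tag{14}$$

Fix a small rational $\eta>0$. Let $\Xi^+$ and $\Xi^-$ be obtained by moving every face of $\Xi$ outward and inward by $\eta$. For large $n$, $\eta n\le k<n$, and $x$ in the support of $\varphi_n$, the indicator in (12) lies between the two indicators $\mathbf 1\{-\alpha\zeta_i(k)\in\Xi^\pm\}$.

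By Birkhoff's ergodic theorem, the averages of these indicators converge to $p^\pm=\Pr(-\alpha\zeta\in\Xi^\pm)$. Using (2), and approximating $t^{bD}$ by step functions, we obtain
$$\frac1n\sum_{\eta n\le k<n}\Big(\frac{\varepsilon(n)}{\varepsilon(k)}\Big)^D\mathbf 1\{-\alpha\zeta_i(k)\in\Xi^\pm\}\longrightarrow p^\pm\int_\eta^1t^{bD}dt.$$
By (8) and (13), the terms with $k<\eta n$ contribute at most $C\eta\,T(n)\int\varphi_n$ for large $n$. As $\eta\downarrow0$, both $p^\pm$ tend to $h\operatorname{vol}\Xi$, because $\zeta$ has a density. Now (8) gives (14).

**(3) The Poisson limit.** Let $\varphi_{i,n}$ be deterministic $[0,1]$-valued Borel functions supported in $B(0,CT(n)^{-1/D})$, with $T(n)\int\varphi_{i,n}\to\lambda_i$. By (8), these supports have radius $o(\varepsilon(n))$. Define

$$Z_n(j,j')=\prod_{j\le k<j'}\ \prod_i\frac{1-\varphi_{i,n}(X_i(k+1))}{1-\pi_{ik}(\varphi_{i,n})}.\tag{15}$$

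The factor for time $k$ has conditional mean one given $\mathcal G_k$. By (13), for large $n$ the products with $j'\le n$ are bounded by a constant. Each single factor tends to one in probability, uniformly in $k<n$.

Fix $j$, $m$, and an event $E\in\mathcal F_j$. Let $\Gamma_n$ be a fixed bounded function of the exploration velocities at times $n-m,\dots,n-1$, and let $\bar\Gamma$ be its mean. It is independent of $\mathcal F_{n-m}$. Therefore
$$\mathbf E[\mathbf 1_EZ_n(0,n)\Gamma_n]=\mathbf E[\mathbf 1_EZ_n(j,n-m)\Gamma_n]+o(1)=\Pr(E)\bar\Gamma+o(1).$$
The event $\Omega^*$ can be approximated in probability by such events $E$. By boundedness, the same limit holds with $E=\Omega^*$. On $\Omega^*$, (13) and (14) show that the denominator of $Z_n(0,n)$ tends to $\exp(-\sum_i\lambda_i)$. Hence

$$\mathbf E\Big[\Gamma_n\prod_{k=1}^n\prod_i\big(1-\varphi_{i,n}(X_i(k))\big)\ \Big|\ \Omega^*\Big]\longrightarrow\bar\Gamma\,e^{-\sum_i\lambda_i}.\tag{16}$$

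Take $\varphi_{i,n}(x)=1-\exp(-g_i(T(n)^{1/D}x))$, where $g_i\ge0$ is continuous with compact support. Then $\lambda_i=\int(1-e^{-g_i})$. So (16) gives the joint Laplace functional of independent unit Poisson processes, and their asymptotic independence from the last $m$ exploration velocities.

The rescaled initial points leave every compact set. Also, $\zeta_i(n)$ is within $C\alpha^m$ of a function of the last $m$ exploration velocities. Letting $m\to\infty$ and using a) proves b).

**(4) The law of the memories.** The function $f$ is strictly increasing along rays from $0$, so its level sets have volume zero. By the probability integral transform, the set $A(t)=\{V\le t\}$ has volume $t$ for $0\le t\le\operatorname{vol}U$.

Every $y$ with $|y|<\mu|x|/L$ has $f(y)<f(x)$. Hence $V(x)\ge(2\mu|x|/L)^D$, and
$$A(t)\subset B(0,Ct^{1/D}).$$
On $\Omega^*$, for large $n$,
$$V(P_i^r(n))=\min_{k\le n}V(X_i(k)),$$
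and $V(X_i(0))>0$. Apply (16) with $\Gamma_n=1$ and $\varphi_{i,n}$ equal to the indicator of $A(t_i/T(n))$. The conditional probability that $T(n)V(P_i^r(n))>t_i$ for all $i$ tends to $e^{-\sum_it_i}$. This proves c).

**(5) The iterated logarithm.** Let $J$ be one particle or the whole swarm. Put
$$V_J(n)=\min_{i\in J,\ k\le n}V(X_i(k)),\qquad T_J(n)=(\#J)\,T(n).$$
For $\lambda>0$ and the times $n_j$ chosen below, put $t_j=\lambda^2\log j/T_J(n_j)$. Let $\varphi_j$ be the indicator of $A(t_j)$. A *hit* is a visit to $A(t_j)$ by a particle of $J$. There is no hit at time $0$ when $j$ is large.

Both choices of $n_j$ satisfy $\log\log n_j\sim\log j$. Thus $A(t_j)$ has radius $o(\varepsilon(n_j))$. By (13), $\max_{k<n_j}\pi_{ik}(\varphi_j)\to0$ uniformly. By (14), almost surely on $\Omega^*$,

$$\Lambda_j:=\sum_{i\in J}\sum_{k<n_j}-\log\big(1-\pi_{ik}(\varphi_j)\big)\sim\lambda^2\log j.\tag{17}$$

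For the upper bound, take $\lambda>1$ and $n_j=\lceil\lambda^j\rceil$. Form the product (15) with $\varphi_j$, over $i\in J$ and $k<n_j$. It has mean one, and it equals $e^{\Lambda_j}$ when there is no hit. Therefore
$$\Pr(\text{no hit by time }n_j,\ \Lambda_j\ge\lambda\log j)\le j^{-\lambda}.$$
The Borel–Cantelli lemma and (17) give $V_J(n_j)\le t_j$ eventually on $\Omega^*$. Since $V_J$ is nonincreasing and $T(n_{j+1})/T(n_j)\to\lambda^{1+bD}$, the upper limit in d) is at most $\lambda^{3+bD}$. Let $\lambda\downarrow1$.

For the lower bound, take $\lambda<1$ and $n_j=(j!)^3$. By (8), $n(T(n+1)/T(n)-1)\to1+bD$, so $T(n)/n^{2/3}$ is eventually increasing. Hence $T(n_{j-1})/T(n_j)\le j^{-2}$ for large $j$. By (13), a hit by time $n_{j-1}$ has probability at most $Cj^{-2}\log j$. Almost surely, this happens for only finitely many $j$.

Call a step $k\in[n_{j-1},n_j)$ *active* if
$$\sum_{i\in J}\ \sum_{k'=n_{j-1}}^k-\log\big(1-\pi_{ik'}(\varphi_j)\big)\le\lambda\log j.$$
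This condition is $\mathcal G_k$-measurable. Let $E_j'\in\mathcal F_{n_j}$ be the event that no active step produces a hit. The product (15), restricted to active steps, has conditional mean one given $\mathcal F_{n_{j-1}}$ and is at most $j^\lambda\mathbf 1_{E_j'}$. Thus
$$\Pr(E_j'\mid\mathcal F_{n_{j-1}})\ge j^{-\lambda}.$$
By the conditional Borel–Cantelli lemma, $E_j'$ occurs infinitely often. On $\Omega^*$, (17) shows that all steps are active for large $j$. Hence $V_J(n_j)>t_j$ infinitely often, and the upper limit is at least $\lambda^2$. Let $\lambda\uparrow1$. ∎

### C. Properties and Discussions

*Property 1—Explicit Law of the Fitness Error:* In the setting of Theorem 3, suppose that $F$ is $C^2$ near $x^*$ with positive definite Hessian $H$. Let $\omega_D$ be the volume of the Euclidean unit ball. Taylor's formula gives
$$V(x)\sim\frac{\omega_D\,[2(F(x)-F(x^*))]^{D/2}}{\sqrt{\det H}}\qquad(x\to x^*).$$
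For $\varepsilon(n)=a/(n+1)^b$ with $0<b\le1$, put
$$e_n=\frac{a^2}2\left(\frac{(1+bD)\sqrt{\det H}}{\omega_D\,h\,M}\right)^{2/D}n^{-2b-2/D}.$$
Part c) then states that, for $t\ge0$,
$$\Pr\big(F(G(n))-F(x^*)>te_n\ \big|\ \Omega^*\big)\longrightarrow\exp(-t^{D/2}).$$
Part d) states that, almost surely on $\Omega^*$,
$$\limsup_{n\to\infty}\frac{F(G(n))-F(x^*)}{e_n(\log\log n)^{2/D}}=1.$$

*Property 2—Two Scales of Convergence:* The positions fluctuate at scale $\varepsilon(n)$. Their limit law has compact support and is therefore not Gaussian. The memories are more accurate by a factor of order $n^{-1/D}$.

*Property 3—Role of the Parameters:* The limit laws do not depend on $c_1$, $c_2$, or the connected neighborhood graph. Scaling $\Xi$ scales the asymptotic distance to $x^*$ by the same factor, whereas the swarm size enters only through $M^{-1/D}$. This agrees qualitatively with the observation in [1] that the exploration velocity matters more than the swarm size. Those experiments also shrink the exploration box late in the run, which is outside the present assumptions.

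## VI. Conclusion

The convergence theorem for PSO-CREV has been strengthened in three ways under Assumptions 1)–4).

1) Boundedness and convergence of the memories are derived from conditions on the fitness function. For Morse functions with a unique global minimizer, the condition for guaranteed global convergence is necessary and sufficient.
2) With a regular gain and the fully connected neighborhood, the whole swarm converges to one local minimizer for almost all small depth perturbations of a Morse function with finitely many wells.
3) With a regular gain, convergence to a regular minimizer at which no particle starts obeys an explicit limit law and an exact almost sure upper envelope.

Some questions remain open. Theorem 2 has not been proved for general connected neighborhoods, or for every Morse function with distinct critical values. Theorem 3 does not cover minimizers whose sublevel sets become arbitrarily thin. The results are also asymptotic, and they do not bound the time needed to reach the limiting regime, which may be long in high dimension.
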